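\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,dsfont,upgreek,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}(\pi\|\mu)}
\newcommand{\Rew}{\mathcal{R}(\pi)}
\newcommand{\IS}{\widehat{\mathcal{R}}^{\mathrm{IS}}(\pi,H^t)}
\newcommand{\ISrew}{\hat{r}^{\mathrm{IS}}(a,H^t)}
\newcommand{\rbar}{\overline{r}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A Parameter-Free PAC-Bayes Bound for Offline Bandits
Without Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the optimized Hoeffding
PAC-Bayes bound of Gouverneur, Oechtering, and Skoglund for offline
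bandits. The proof starts from first principles and uses no prior, no
change of measure, and no grid or mixture over a free parameter. We
show that the estimate of each action fails with a probability
proportional to its rescaled mean reward, and that these means sum to
at most one. The conclusion is stronger than the original theorem: the
relative entropy term disappears, and the coefficient of the
confidence term is halved.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A bandit problem models an agent that repeatedly chooses an action and
sees the reward of that action only. In the \emph{offline} version,
$t$ such rounds have already been logged in a history $H^t$, and the
agent uses them to choose a policy $\pi$. The expected reward $\Rew$
is unknown and is commonly replaced by its importance sampling
estimate $\IS$. Since $\pi$ is chosen after looking at the data, the
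error of this estimate has to be controlled for all policies at once.

PAC-Bayes theory \cite{mcallester} gives such control at the price of
the relative entropy between $\pi$ and a prior policy $\mu$. It was
developed for martingales and bandits by Seldin et al.\
\cite{seldin2011,seldin2012} (see \cite{flynn} for a survey). The
basic bounds contain a parameter $\lambda$ whose best value depends on
$\pi$, and \cite{seldin2012} deals with this through a grid of values
of $\lambda$.

Gouverneur, Oechtering, and Skoglund \cite[Theorem~1]{gos} obtained a
bound with no parameter. If the logging policies give every action
probability at least $\varepsilon$, then with probability at least
$1-\beta$, all policies $\pi$ satisfy
\begin{equation}
\label{eq:target}
|\Rew-\IS|\leq\frac{1}{\varepsilon}
\sqrt{\frac{\KL+\ln\frac{4\uppi}{3\beta}}{t}},
\end{equation}
where $\uppi=3.14\ldots$ is the numerical constant. Following
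\cite{rodriguez}, their proof cuts the range of the relative entropy
into slices, tunes a parametric PAC-Bayes bound on each slice, and
recombines the results. The simplest existing route to
\eqref{eq:target} that we know is an older one, which bounds an
exponential moment of the \emph{squared} error
\cite{mcallester,hellstrom}. It trades the slices for an integral, but
it still goes through the Donsker-Varadhan change of measure.

In this work, we prove \eqref{eq:target} with one Chernoff bound per
action and a plain union bound. With Hoeffding-Azuma's inequality,
this would cost the logarithm of the number of actions. However, when
there are many actions, $\varepsilon$ is small, and so are the means
of the rescaled rewards. Keeping the mean in the Chernoff bound pays
for the whole union bound. The right-hand side of \eqref{eq:target}
can then be lowered to $\varepsilon^{-1}\sqrt{\ln(17/\beta)/(2t)}$.

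The mean-dependent inequality behind this is that of Kearns and Saul
\cite{kearns}. The closest use of it that we know is a remark of Cohen
and Kontorovich \cite[Section~3]{cohen}, who note that it gives a
dimension-free bound on the expected largest deviation of empirical
means of i.i.d.\ binary vectors. Our contribution is the tail bound in
the form of Lemma~\ref{lem:tail}, and the observation that it makes
the PAC-Bayes argument for \eqref{eq:target} unnecessary.

We proceed as follows:
\begin{itemize}
\item Section~\ref{sec:preliminaries} fixes the notation and the
bandit model.
\item Section~\ref{sec:bounds} proves \eqref{eq:target}, compares the
proof with earlier ones, and shows that the Bernstein variant
\cite[Theorem~2]{gos} does not hold as stated.
\item Section~\ref{sec:conclusion} concludes.
\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{General Notation}

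We keep the notation and the model of \cite{gos}. A subscript
indicates a round, and a superscript indicates everything up to that
round. The relative entropy between two distributions on a finite set
is $\KL\coloneqq\sum_a\pi(a)\ln\frac{\pi(a)}{\mu(a)}$. The only
property of it that our proof uses is $\KL\geq0$.

\subsection{Multi-Armed Bandits}

In round $n$, an action $A_n\in\cA$ is played and a reward
$R_n\in[0,1]$ is observed. We write $H^n=(A_1,R_1,\ldots,A_n,R_n)$ for
the history, with $H^0$ empty. Given $H^{n-1}$ and $A_n=a$, the reward
follows a fixed unknown law with mean $\rbar(a)$. A \emph{policy}
$\pi\in\Pi$ is a probability distribution on $\cA$, and its expected
reward is
\begin{equation*}
\Rew\coloneqq\sum_{a\in\cA}\pi(a)\,\rbar(a).
\end{equation*}

\subsection{Offline Setting}

The agent receives $H^t$, in which $A_n$ was drawn from a known
logging policy $\pi_n$. This policy may depend on $H^{n-1}$, so the
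rounds need not be independent. As in \cite[Theorem~1]{gos}, there is
a constant $\varepsilon>0$ such that the probability of each action
satisfies $\pi_n(a)\geq\varepsilon$ for all $n\leq t$. Summing over
$a$ shows that $\cA$ is finite, with
\begin{equation}
\label{eq:budget}
\varepsilon|\cA|\leq1 .
\end{equation}

\section{PAC-Bayes Bounds}
\label{sec:bounds}

The importance sampling estimates for an action and for a policy are
\begin{align*}
\ISrew&\coloneqq\frac1t\sum_{n=1}^t
\frac{\mathds{1}\{A_n=a\}}{\pi_n(a)}R_n,\\
\IS&\coloneqq\sum_{a\in\cA}\pi(a)\,\ISrew .
\end{align*}
Let $\Delta(a)\coloneqq\ISrew-\rbar(a)$ be the error for action $a$.
The error for a policy is the average of $\Delta$ under $\pi$, so it
is enough to bound $\max_a|\Delta(a)|$.

\subsection{Bandit Problems and Martingales}

We rescale the terms of the estimate to
\begin{equation*}
Y_n(a)\coloneqq\varepsilon\,
\frac{\mathds{1}\{A_n=a\}}{\pi_n(a)}R_n\in[0,1].
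\end{equation*}
Given $H^{n-1}$, the event $A_n=a$ has probability $\pi_n(a)$, and on
this event the reward has mean $\rbar(a)$. Hence
\begin{equation}
\label{eq:mean}
\bE[Y_n(a)\mid H^{n-1}]=\varepsilon\rbar(a).
\end{equation}
The variables $Y_n(a)-\varepsilon\rbar(a)$ are thus martingale
differences, and their average over $n\leq t$ is
$\varepsilon\Delta(a)$.

\subsection{Tail Bound for a Single Action}

The next lemma resembles Hoeffding-Azuma's inequality
\cite{hoeffding,azuma}, except that the failure probability is
multiplied by the mean. Inequality \eqref{eq:mgf} in its proof is the
Kearns-Saul inequality \cite{kearns,berend}, whose exponent already
appears in \cite[Theorem~1]{hoeffding}. We derive it from the tangent
line bound that Jaakkola and Jordan \cite{jaakkola} used for logistic
regression.

\vspace{0.5em}
\begin{lemma}[Tail bound proportional to the mean]
\label{lem:tail}
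For $n\leq t$, let $Y_n\in[0,1]$ be determined by $H^n$, and suppose
that $\bE[Y_n\mid H^{n-1}]=m$ for a constant $m$. Then, for every
$\beta\in(0,1)$,
\begin{equation*}
\bP\Bigg[\bigg|\frac1t\sum_{n=1}^tY_n-m\bigg|
>\sqrt{\frac{\ln(17/\beta)}{2t}}\,\Bigg]\leq m\beta .
\end{equation*}
\end{lemma}
\vspace{0.5em}

\begin{IEEEproof}
If $m\in\{0,1\}$, then $Y_n=m$ almost surely and the claim is clear.
Otherwise, write $1/m=1+e^{2\theta}$, so that $W_n=1-2Y_n\in[-1,1]$
has conditional mean $\tanh\theta$. Let $g=\theta/\tanh\theta$, with
$g=1$ if $\theta=0$. Since $|\tanh\theta|\leq\min\{|\theta|,1\}$, we
have $g\geq1$ and $g\geq\theta$.

The function $s\mapsto\ln\cosh\sqrt{s}$ has derivative
$\tanh(\sqrt s)/(2\sqrt s)$, which decreases because $\tanh$ is
concave on $[0,\infty)$ and vanishes at $0$. The function therefore
lies below its tangent at $s=\theta^2$, whose slope is $1/(2g)$. We
use the convexity bound $e^{\lambda w}\leq\cosh\lambda+w\sinh\lambda$
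for $|w|\leq1$, and then this tangent at $s=(\theta+\lambda)^2$. For
every $\lambda\in\bR$, we get
\begin{equation}
\label{eq:mgf}
\bE[e^{\lambda W_n}\mid H^{n-1}]
\leq\frac{\cosh(\theta+\lambda)}{\cosh\theta}
\leq e^{\lambda\tanh\theta+\frac{\lambda^2}{2g}} .
\end{equation}
Conditioning round by round, $M=\sum_{n=1}^t(W_n-\tanh\theta)$
satisfies $\bE[e^{\lambda M}]\leq e^{t\lambda^2/(2g)}$.

Let $L=\ln(17/\beta)>2$. The event in the lemma is $|M|>\sqrt{2tL}$.
By Markov's inequality for $e^{\lambda M}$ with
$\lambda=\pm g\sqrt{2L/t}$, its probability is at most $2e^{-gL}$.
Finally,
\begin{equation}
\label{eq:key}
2e^{-gL}\leq2m(1+e^{2g})e^{-gL}\leq2m(1+e^{2})e^{-L}\leq m\beta .
\end{equation}
The first step uses $m(1+e^{2\theta})=1$ and $\theta\leq g$. The
second uses $g\geq1$, as both $e^{-gL}$ and $e^{-g(L-2)}$ decrease in
$g$. The third uses $2(1+e^2)<17$.
\end{IEEEproof}

\subsection{Parameter-Free Bound for $\IS$}

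It remains to add up the failure probabilities.

\vspace{0.5em}
\begin{theorem}[Hoeffding bound without relative entropy]
\label{thm:main}
Suppose that $\pi_n(a)\geq\varepsilon>0$ for all $n\leq t$ and
$a\in\cA$, and let $\beta\in(0,1)$. With probability at least
$1-\beta$ over $H^t$, every policy $\pi\in\Pi$, whether or not it
depends on $H^t$, satisfies
\begin{equation}
\label{eq:main}
|\Rew-\IS|\leq\frac1\varepsilon\sqrt{\frac{\ln(17/\beta)}{2t}} .
\end{equation}
On the same event, \eqref{eq:target} holds for every $\pi$ and every
prior $\mu$. In particular, \cite[Theorem~1]{gos} holds.
\end{theorem}
\vspace{0.5em}

\begin{IEEEproof}
By \eqref{eq:mean} and Lemma~\ref{lem:tail}, $|\Delta(a)|$ exceeds the
right-hand side of \eqref{eq:main} with probability at most
$\varepsilon\rbar(a)\beta\leq\varepsilon\beta$. By \eqref{eq:budget},
the probability that this happens for some action is at most $\beta$.
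Outside this event, averaging over $a\sim\pi$ gives \eqref{eq:main}
for every $\pi$. Since $\sqrt{17}<4.13<4\uppi/3$ and $\beta<1$, we
have
\begin{equation*}
\frac12\ln\frac{17}{\beta}\leq\ln\frac{4\uppi}{3\beta}
\leq\KL+\ln\frac{4\uppi}{3\beta},
\end{equation*}
so \eqref{eq:main} implies \eqref{eq:target}.
\end{IEEEproof}

\vspace{0.5em}
This completes the proof of \eqref{eq:target}. The remaining
subsections are commentary.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{gos} first derives a bound for fixed $\lambda$ from
Hoeffding-Azuma's inequality and the Donsker-Varadhan formula. It then
chooses a parameter and a confidence level for each of infinitely many
slices, and absorbs the resulting logarithmic term by concavity.

The squared-error argument is shorter and is the fairer benchmark. It
is written for independent samples in \cite{mcallester,hellstrom}, but
it carries over directly (see also \cite{chugg} for Gaussian
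mixtures). In our setting, it runs as follows.
\begin{enumerate}
\item Hoeffding's lemma, applied round by round, gives
$\bE[e^{\lambda\Delta(a)}]\leq e^{\lambda^2/(8t\varepsilon^2)}$.
\item Integrating over a centered Gaussian $\lambda$ with variance
$2t\varepsilon^2$ gives
$\bE[e^{t\varepsilon^2\Delta(a)^2}]\leq\sqrt2$.
\item Averaging over the prior and applying Markov's inequality gives
$\bE_{A\sim\mu}[e^{t\varepsilon^2\Delta(A)^2}]\leq\sqrt2/\beta$ with
probability at least $1-\beta$.
\item The Donsker-Varadhan formula turns this into
$t\varepsilon^2\bE_{A\sim\pi}[\Delta(A)^2]\leq\KL+\ln(\sqrt2/\beta)$.
\item Jensen's inequality moves the square outside the average.
\end{enumerate}

Our proof has a counterpart of the first step, in which the tangent
line replaces the calculus behind Hoeffding's lemma. After that, it
needs only Markov's inequality, the arithmetic in \eqref{eq:key}, and
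a sum over the actions. The Gaussian integral, the average over the
prior, the change of measure, and the last use of Jensen's inequality
all drop out. The problem of tuning $\lambda$ after seeing the data
never arises, because the $\lambda$ in Lemma~\ref{lem:tail} does not
depend on $\pi$.

The bound \eqref{eq:main} is also at least as tight as the outcome of
these five steps, for every policy, whenever $\beta\leq2/17$. The
ideal bound discussed in \cite{gos}, with $\lambda$ chosen in
hindsight, is $\varepsilon^{-1}\sqrt{(\KL+\ln(2/\beta))/(2t)}$. Our
bound is this expression with the relative entropy replaced by the
constant $\ln(17/2)$.

In return, the earlier methods have a wider scope. They apply to
priors over arbitrary classes of contextual policies, where
\eqref{eq:budget} has no analogue. This scope is not needed for
\cite[Theorem~1]{gos}, which is stated for multi-armed bandits.

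\subsection{The Bernstein Variant}

A second statement, \cite[Theorem~2]{gos}, replaces the right-hand
side of \eqref{eq:target} by
\begin{equation}
\label{eq:bernstein}
2\sqrt{\frac{(e-2)\big(\KL+\ln\frac{4\uppi}{3\beta}\big)}
{t\varepsilon}}
\end{equation}
for the policies that satisfy
\begin{equation}
\label{eq:condition}
\KL<\frac{2(e-2)-t\varepsilon\big(2+\ln\frac2\beta\big)}
{2t\varepsilon}.
\end{equation}
We give no proof of it, because it is false in this form. No policy
satisfies \eqref{eq:condition} unless $t\varepsilon<1$, and in that
range the bound can fail with probability one.

\vspace{0.5em}
\begin{example}[A single round]
Take $100$ actions with all rewards equal to $1$, a uniform logging
policy, and a uniform prior. Let $t=1$, $\varepsilon=1/100$, and
$\beta=1/2$, and let $\pi$ be the point mass at $A_1$. Then
$\KL=\ln100<5$, while the right-hand side of \eqref{eq:condition}
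exceeds $70$. For every history, the estimate is $100$ and $\Rew=1$.
The error is thus $99$, whereas \eqref{eq:bernstein} is less than
$45$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have derived the optimized Hoeffding PAC-Bayes bound of \cite{gos}
from a Chernoff bound for each action and the inequality
$\varepsilon|\cA|\leq1$. The proof shows that at the scale
$1/(\varepsilon\sqrt t)$, uniformity over all policies in a
multi-armed bandit costs only a constant inside the logarithm. A
natural next question is how much of the relative entropy term can be
saved in the same way for structured classes of contextual policies.

\end{document}
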